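\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\begin{center}
{\Large\bf Replica partition function and Toda lattice at complex replica number for the random matrix model with logarithmic confinement}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the replica partition function $Z_{n,N}$ of the unitary ensemble with logarithmic confinement, at one energy and at fixed deformation parameter $q$. For all sufficiently large matrix sizes $N$, and all complex $n$ outside a discrete set which misses the real axis, we obtain a convergent expansion in the powers $q^{Nm(m-n)/2}$, $m=0,1,\dots$. Its coefficients are analytic in $q^{N/2}$. Their leading terms are explicit $m\times m$ Hankel determinants times explicit infinite products. The dominant value of $m$ jumps at $\re n=1,3,5,\dots$. We also replace the graded Toda equation of Sedrakyan by a closed differential chain of relativistic Toda type, which holds at fixed $N$ for every complex $n$. For $\re n\notin\mathbb Z$ its limit as $N\to\infty$ is a non-isospectral Volterra chain.
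\end{abstract}

\section{Introduction}

Integrable lattice equations are the main tool for making the replica method exact in random matrix theory. Kanzieper \cite{Kanz} used the Toda lattice equation (TLE) and its Painlev\'e reduction for the Gaussian ensemble. Splittorff and Verbaarschot \cite{SV} took the replica limit in the TLE itself and found a graded version of it. A general theory for products of characteristic polynomials is given in \cite{OK}.

This paper concerns the ensemble $e^{-\mathrm{tr}V(H)}dH$ of Hermitian $N\times N$ matrices with the potential of Muttalib, Chen, Ismail and Nicopoulos \cite{MCIN}. Up to an additive constant,
\begin{equation}\label{pot}
V(x)=\sum_{k=1}^{M}\ln\Big(1+\frac{x^2}{\mu_k^2}\Big),\qquad \mu_k=\cosh\frac{k\beta}{2},\qquad \beta>0 .
\end{equation}
The model proper has $M=\infty$, and then $V$ grows like $\ln^2|x|$. A finite $M$ is a truncation.

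Sedrakyan \cite{Sed} wrote $Z_{n,N}=\langle\det^n(\epsilon-H)\rangle$ as a sum of residues over the $N$-element subsets of $\{1,\dots,M\}$. For positive integer $n$ and finite $M$ he derived a graded TLE which couples the sizes $N$ and $N\pm1$, and he conjectured that an integrable chain lies behind it. He treated large $N$ in two ways: by setting $N=M$, where the sum has a single term, and by assuming $Z_{n,N\pm1}=Z_{n,N}$. This leaves open the large $N$ behavior of $Z_{n,N}$ at $M=\infty$, and the form of a lattice equation at fixed $N$ and non-integer $n$.

For integer $n$ and any weight, $Z_{n,N}$ is a determinant of size $|n|$ made of orthogonal polynomials or their Cauchy transforms \cite{BH,FS}. Tierz \cite{Tierz} applied these formulas to the related Stieltjes--Wigert weight. For non-integer $n$ there are Fisher--Hartwig asymptotics for strongly confining potentials, such as the Gaussian one \cite{Kras}. The case $N=M$ of (\ref{pot}) belongs to the theory of Toeplitz determinants on model spaces \cite{Bott}. We know of no large $N$ result for (\ref{pot}) with $M>N$ and non-integer $n$. As in \cite{Sed}, we use the flat measure $dH$. The weight of the $q$-Hermite polynomials \cite{IM} contains an extra factor $(1+x^2)^{-1/2}$, and these polynomials play no role below.

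Our main result, Theorem \ref{T1}, is an exact convergent expansion of $Z_{n,N}$ for large $N$, with $M=\infty$ or with $M-N$ fixed. It holds for all real $n$, and for all complex $n$ outside a discrete set. The leading coefficient of every term is evaluated, including its constant. The terms resemble the replica symmetry breaking saddle points of Kamenev and M\'ezard \cite{KM}, and the series has the shape of the tau function expansions of \cite{GIL}. A similar succession of dominant exponents occurs in \cite{FK}.

Theorem \ref{T2} gives a closed chain in $n$, with the energy as time, together with its linear problem. It holds for every complex $n$ and every weight with finite moments, and it provides a chain of the kind conjectured in \cite{Sed}. Theorem \ref{T3} finds its large $N$ limit for $M=\infty$ and $\re n\notin\mathbb Z$. The limit differs from the equation proposed in \cite{Sed}. The lattices which appear are of known type \cite{Ruij,KMZ,HV,CY,CHM}. What we prove is that the replica partition functions solve them.

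Section 2 states the expansion and derives the large $N$ limit. Section 3 contains the lattice equations, and Section 4 the replica limit. The longer proofs are in three Appendices.

\section{The replica partition function}

Put $q=e^{-\beta}$, $p=q^{1/2}$, $(x;p)_k=\prod_{j=0}^{k-1}(1-xp^j)$, and
\[
M=N+s,\qquad s\in\{0,1,2,\dots\}\cup\{\infty\},\qquad p^\infty=0 .
\]
The parameters $\beta$ and $s$ are fixed. Let $E_M(t)=\prod_{k\le M}(1+t/\mu_k)$ and $E=E_\infty$. The weight is $w(x)=1/[E_M(ix)E_M(-ix)]$. We write $\epsilon=iz$ with $\re z>0$ and drop a constant phase:
\[
Z_{n,N}(z)=\Big\langle\prod_{j=1}^N(z+ix_j)^n\Big\rangle .
\]
Here the $x_j$ are the eigenvalues and the average is normalized. Powers are principal, and $E(z)^n$ means $\prod_k(1+z/\mu_k)^n$. By the Andr\'eief identity,
\begin{equation}\label{tau}
Z_{n,N}=\frac{\tau_{n,N}}{\tau_{0,N}},\qquad
\tau_{n,N}=\det[\mathcal M_{n+i+j}]_{i,j=0}^{N-1},\qquad
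\mathcal M_\nu=\int(z+ix)^\nu w(x)\frac{dx}{2\pi},
\end{equation}
where $\tau_{0,N}$ is a nonzero constant. We set $\tau_{n,0}=1$.

Close the contour for $\mathcal M_\nu$ in the right half plane of $t=ix$. For finite $M$ this is allowed in all entries of (\ref{tau}) when $\re n<2s+1$. For $M=\infty$ use the half circles $|t|=R=(\mu_k\mu_{k+1})^{1/2}$. On them $|E(t)E(-t)|\ge\prod_l|1-R^2/\mu_l^2|$, which grows faster than any power of $R$. The Cauchy--Binet formula then gives the residue sum of \cite{Sed}:
\begin{equation}\label{res}
\tau_{n,N}=\sum_{|S|=N}T(S),\qquad T(S)=\Delta(\mu_S)^2\prod_{k\in S}W_k,\qquad
W_k=\frac{(z+\mu_k)^n}{E_M(\mu_k)E_M'(-\mu_k)} .
\end{equation}
Here $\Delta$ is the Vandermonde determinant, and $W_k=0$ for $k>M$. The $W_k$ decay like $p^{k^2+O(k)}$, see (\ref{W}). So (\ref{res}) continues $Z_{n,N}$ holomorphically to all $n\in\mathbb C$ and all
\[
z\in\Omega=\mathbb C\setminus(-\infty,-\mu_1].
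\]
We always use this continuation. The domain $\Omega$ contains all real energies.

Let $S_0=\{1,\dots,N\}$ and $\Xi_N(n,z)=\tau_{n,N}/T(S_0)$. Then
\begin{equation}\label{ZXi}
Z_{n,N}(z)=\frac{\Xi_N(n,z)}{\Xi_N(0,z)}\prod_{k=1}^N(z+\mu_k)^n ,
\end{equation}
and the denominator does not depend on $z$.

\subsection{Dual representation}

The color--flavor transformation exchanges $N$ with $n$, so it needs an integer $n$. We pass instead from the set $S$ to its holes. The dual size $m$ counts the holes which stay near $k=1$ as $N$ grows. Define
\begin{equation}\label{zeta}
\zeta_\nu(z)=\sum_{h\ge1}(-1)^{h-1}\frac{\mu_h-1}{(z+\mu_h)^\nu},\qquad
D_m(n,z)=\det[\zeta_{n-i-j}(z)]_{i,j=0}^{m-1},\qquad D_0=1 .
\end{equation}
The series converges for $\re\nu>1$. Formula (\ref{eta}) below continues it holomorphically to all $\nu$ outside
\[
\mathcal E=\{\nu:\ p^\nu=-p^j\text{ for some }j\in\mathbb Z\}=\mathbb Z+\tfrac{2\pi i}{\beta}(2\mathbb Z+1).
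\]
For integers $0\le m\le s$ put
\begin{equation}\label{c}
c_m(n)=(-1)^{\frac{m(m-1)}2}p^{\frac{m(m+1)(4m-1-3n)}{6}}
\prod_{a=1}^m\frac{(q^{s+1-a};q)_\infty}{(p;p)_\infty^2}\;
\prod_{j=1}^{s-m}\frac{(p^{s+m+j-n};p)_\infty}{(-p^{2m+j-n};p)_\infty}.
\end{equation}

\begin{theorem}\label{T1}
Let $(n,z)$ range over a compact subset of $(\mathbb C\setminus\mathcal E)\times\Omega$. There are constants $\delta,C>0$ and functions $F_m(n,z;Q)$, independent of $N$ and holomorphic in $|Q|\le\delta$, such that for every $N$ with $p^N<\delta$
\begin{equation}\label{main}
\Xi_N(n,z)=\sum_{m=0}^{s}(-1)^{mN}(2p^N)^{m(m-n)}F_m(n,z;p^N).
\end{equation}
They satisfy
\begin{equation}\label{lead}
F_m(n,z;0)=c_m(n)D_m(n,z),\qquad |F_m(n,z;Q)|\le C(2\delta)^{-m(m-1)} .
\end{equation}
In particular the series (\ref{main}) converges absolutely.
\end{theorem}

The expansion is proved in Appendix A, and the constant is computed in Appendix B.

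\subsection{The large $N$ limit}

Call the lines $\re n=2m+1$, $0\le m<s$, critical. Off these lines a unique integer $m(n)\in[0,s]$ minimizes $m(m-\re n)$. For $M=\infty$ it is $0$ when $\re n<1$, and it is the integer nearest to $\re n/2$ otherwise. Put
\[
\mathcal N_m=(-1)^{mN}(2p^N)^{m(m-n)}(\mu_1\cdots\mu_N)^n .
\]

\begin{corollary}\label{C1}
(i) For every $n\in\mathbb C$ off the critical lines, with $m=m(n)$,
\begin{equation}\label{lim}
\lim_{N\to\infty}\frac{Z_{n,N}(z)}{\mathcal N_m}=\frac{c_m(n)}{c_0(0)}E(z)^nD_m(n,z).
\end{equation}
The convergence is locally uniform in $n$ and in $z\in\Omega$. For each such $n$ the limit is not identically zero in $z$.

(ii) If $\re n=2m+1$, $0\le m<s$, and $n\notin\mathcal E$, then
\[
\frac{Z_{n,N}(z)}{\mathcal N_m}=\frac{E(z)^n}{c_0(0)}\Big[c_m(n)D_m(n,z)+(-1)^N(2p^N)^{2m+1-n}c_{m+1}(n)D_{m+1}(n,z)\Big]+O(p^N).
\]
\end{corollary}

\begin{proof}
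Let $Q=p^N$ and $n\notin\mathcal E$. The $m$-th term of (\ref{main}) is at most $C(Q/\delta)^{m(m-1)}(2Q)^{m(1-\re n)}$ in modulus. So for any $L$, the terms beyond a suitable fixed index sum to $O(Q^L)$. In the finitely many other terms, $F_m=c_mD_m+O(Q)$. In particular $\Xi_N(0,z)=c_0(0)+O(Q)$, and $c_0(0)\neq0$. Also $E_N(z)^n=E(z)^n(1+O(Q))$. Inserting this in (\ref{ZXi}) gives (ii), and (\ref{lim}) for $n\notin\mathcal E$.

Both $Z_{n,N}/\mathcal N_m$ and the right side of (\ref{lim}) are holomorphic in the open region where $m(n)=m$. The maximum principle on small circles extends (\ref{lim}) to the points of $\mathcal E$ in this region.

By (\ref{c}), $c_m$ has no zeros there. It remains to consider $D_m$ for $m\ge1$ and $\re n>2m-1$. Triangular column operations show that $D_m$ is a nonzero constant times the Wronskian in $z$ of the functions
\[
\sum_h(-1)^{h-1}(\mu_h-1)\,\mu_h^j\,(z+\mu_h)^{m-1-n},\qquad 0\le j<m .
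\]
If $D_m\equiv0$, these functions are linearly dependent. Then the same sum vanishes identically with $\mu_h^j$ replaced by $P(\mu_h)$, for some polynomial $P\ne0$ of degree less than $m$. Choose $h$ with $P(\mu_h)\neq0$ and let $z\to-\mu_h$ from above. That term is unbounded and the rest of the sum is bounded, which is a contradiction.
\end{proof}

For example, for $M=\infty$ and $\re n<1$,
\[
\lim_{N\to\infty}\frac{Z_{n,N}(z)}{(\mu_1\cdots\mu_N)^n}=E(z)^n\prod_{j\ge1}\Big(\frac{1+p^j}{1+p^{j-n}}\Big)^j .
\]
This expression is analytic along the whole real $n$ axis, but it does not give the asymptotics for $n>1$. Off the critical lines, and wherever $D_{m(n)}(n,z)\ne0$, formula (\ref{lim}) gives
\[
\lim_{N\to\infty}\frac1N\ln\Big|\frac{Z_{n,N}(z)}{(\mu_1\cdots\mu_N)^n}\Big|=\frac\beta2\max_{0\le m\le s}m(\re n-m),
\]
where the maximum is over integers. The model with $M=\infty$ thus has a transition at each positive odd value of $\re n$. The truncation $M=N$ has none.

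\section{Toda lattice equations}

\subsection{TLE at finite $N$}

Let $\tilde Z_{n,N}=(-1)^{N(N-1)/2}\tau_{n,N}$. In the normalization of its Appendix B, the graded equation of \cite{Sed} is
\[
n+\partial_z\,\mathcal D\ln\tilde Z_{n,N}
=n\,\frac{\tilde Z_{n+1,N}\tilde Z_{n-1,N}+\tilde Z_{n+1,N-1}\tilde Z_{n-1,N+1}}{\tilde Z_{n,N}^2},
\]
where $\mathcal D$ is the Euler operator in the energy and all the pole positions. The sum (\ref{res}) is homogeneous in these variables, so the derivative term is zero. The equation is therefore equivalent to the Hankel determinant identity
\begin{equation}\label{J1}
\tau_{n+1,N}\tau_{n-1,N}-\tau_{n,N}^2=\tau_{n+1,N-1}\tau_{n-1,N+1},
\end{equation}
which contains no evolution in the energy.

To obtain a differential equation at fixed $N$, we drop that index and define
\[
G_n=\frac{1}{Z_n}\Big\langle\mathrm{tr}\frac1{z+iH}\prod_j(z+ix_j)^n\Big\rangle,\qquad
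v_n=\frac{Z_{n+1}Z_{n-1}}{Z_n^2},
\]
\[
\alpha_n=G_n-G_{n+1},\qquad \gamma_n=\frac{v_n}{v_n-1}.
\]
With a prime for $\partial_z$, we have $Z_n'=nG_nZ_n$. The function $G_0$ is the averaged resolvent.

\begin{theorem}\label{T2}
Let $w$ be any positive weight on $\mathbb R$ with finite moments of all orders, for example (\ref{pot}) with $M=\infty$. For every $N\ge1$ and every $n\in\mathbb C$, identity (\ref{J1}) holds, the functions $\alpha_n$, $\gamma_n$ are meromorphic in $\re z>0$, and
\begin{align}
\alpha_n'&=\alpha_n\big[(n-1)\gamma_n\alpha_{n-1}-\alpha_n-(n+2)\gamma_{n+1}\alpha_{n+1}\big],\label{TA}\\
\gamma_n'&=\gamma_n(1-\gamma_n)\big[(n-1)\alpha_{n-1}-(n+1)\alpha_n\big].\label{TB}
\end{align}
The polynomials $\chi_n(\xi)$ defined in (\ref{chi}) solve the linear problem
\begin{align}
\chi_{n+1}-\chi_n&=\xi\alpha_n\big[\gamma_{n+1}\chi_{n+2}+(1-\gamma_{n+1})\chi_{n+1}\big],\label{LA}\\
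(\partial_z+\partial_\xi+G_n)\chi_n&=(n-1)\gamma_n\alpha_{n-1}(\chi_n-\chi_{n+1}).\label{LB}
\end{align}
\end{theorem}

The proof is in Appendix C. Neither $N$ nor the potential appears in these equations.

To identify the lattice, keep only the coefficients of $n$ in (\ref{TA}), (\ref{TB}), and put $\alpha_n=-\dot y_n$ and $\gamma_n=(1-e^{y_{n-1}-y_n})^{-1}$. The result is $\ddot y_n=\dot y_n(\gamma_{n+1}\dot y_{n+1}-\gamma_n\dot y_{n-1})$. This is the relativistic Toda chain of Ruijsenaars \cite{Ruij}, in the form \cite[(3.27)]{KMZ}. The full system is a non-isospectral version of it, since $\xi$ moves with $z$ in (\ref{LB}). Flows of this kind for the closely related Ablowitz--Ladik hierarchy are studied in \cite{HV}.

\subsection{TLE at $N=\infty$}

\begin{theorem}\label{T3}
Let $M=\infty$, $\re n\notin\mathbb Z$ and $\re z>0$. As $N\to\infty$, locally uniformly outside a discrete set of $z$,
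\[
G_n\to G_n^\infty=\frac{E'}{E}+\frac1n\,\partial_z\ln D_{m(n)}(n,z),\qquad
v_n\to\begin{cases}\infty,&\re n>0,\\ (1+p^{-n})^{-1},&\re n<0.\end{cases}
\]
The functions $\alpha_n^\infty=G_n^\infty-G_{n+1}^\infty$ vanish for $\re n<0$, and they satisfy
\begin{equation}\label{Vol}
(\alpha_n^\infty)'=\alpha_n^\infty\big[(n-1)\alpha_{n-1}^\infty-\alpha_n^\infty-(n+2)\alpha_{n+1}^\infty\big].
\end{equation}
\end{theorem}

\begin{proof}
Remove the zeros of the finitely many determinants $D_m$ involved. They form a discrete set by Corollary \ref{C1}. The logarithmic derivative of (\ref{lim}) gives the limit of $G_n$.

If $\re n<0$, then $m(n)=m(n\pm1)=0$. Hence $\alpha_n^\infty=0$, so (\ref{Vol}) holds, and
\[
v_n\to\frac{c_0(n+1)c_0(n-1)}{c_0(n)^2}=\frac{(-p^{1-n};p)_\infty}{(-p^{-n};p)_\infty}=\frac1{1+p^{-n}} .
\]

Let $x=\re n>0$, and put $\psi(x)=\min_{m\ge0}m(m-x)$, with $m$ an integer. By (\ref{lim}), $|v_n|$ is asymptotic to a positive multiple of $p^{N[\psi(x+1)+\psi(x-1)-2\psi(x)]}$. The function $\psi$ is concave, with a corner at each positive odd integer. One such integer lies in $(x-1,x+1)$. So the exponent is negative, $v_n\to\infty$ and $\gamma_n\to1$. Likewise $\gamma_{n+1}\to1$, and (\ref{TA}) tends to (\ref{Vol}).
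\end{proof}

In the variables $-\alpha^\infty_{n-1}$, equation (\ref{Vol}) is the first non-isospectral flow of the Volterra lattice; see \cite{CY} and \cite[(1.6)]{CHM}. Its Hankel determinant solutions on the integer half lattice are described in \cite{CHM}. Here the half lattice starts at a site with $0<\re n<1$, where $\alpha_n^\infty=\zeta_{n+2}/\zeta_{n+1}$.

Once its derivative term is removed, the large $N$ equation proposed in \cite{Sed} says $v_n=1/2$. Theorem \ref{T3} shows that this does not hold. It also fails at the integer $n=1$: by Corollary \ref{C1}, $v_1=Z_2/Z_1^2\to\infty$ whenever $s\ge1$ and $\zeta_2(z)\neq0$.

\section{Density of states}

The point $n=0$ is interior to the region where $m(n)=0$. So (\ref{lim}) can be differentiated there in $n$ and in $z$, and the replica limit commutes with $N\to\infty$:
\[
G_0(z)=\partial_n\partial_zZ_{n,N}(z)\big|_{n=0}\longrightarrow\sum_{k\ge1}\frac1{z+\mu_k},
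\]
locally uniformly in $\Omega$. The mean eigenvalue density is $\rho_N(x)=\pi^{-1}\re G_0(-ix)$. Hence
\[
\lim_{N\to\infty}\rho_N(x)=\frac1\pi\sum_{k\ge1}\frac{\mu_k}{x^2+\mu_k^2}.
\]
This formula was found in \cite{Sed} for $M=N$. It therefore holds for every fixed $M-N$ and for $M=\infty$.

\section*{Conclusions}

For $n\notin\mathcal E$ and large $N$, the replica partition function of the model (\ref{pot}) is given by a convergent series whose leading coefficients are known in closed form. At $M=\infty$, the bosonic replicas and the point $n=0$ are governed by the term $m=0$, while each even $n=2m$ is governed by a different term. At finite $N$ all complex replica numbers obey one chain of relativistic Toda type. For $\re n\notin\mathbb Z$ it degenerates to a Volterra chain as $N\to\infty$. We have not treated non-integer replicas at energies on both sides of the real axis, where the contour cannot be closed.

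\section*{Appendix A. Proof of the expansion}

Constants $C$ depend only on $\beta$, $s$ and the compact set in Theorem \ref{T1}.

\paragraph{Step 1. The residues.}
Multiplying the identities $1\pm\mu_k/\mu_l=(1\pm p^{l+k})(1\pm p^{l-k})/(1+q^l)$ over $l$ gives
\[
E(\mu_k)=\frac{2(-p;p)_\infty^2\,p^{-k(k-1)/2}}{(-q;q)_\infty(1+p^k)},\qquad
E'(-\mu_k)=\frac{2(-1)^{k-1}(p;p)_\infty^2\,p^{k-k(k-1)/2}}{(-q;q)_\infty(1-p^k)(1-p^{2k})}.
\]
Hence, with positive constants $\kappa_1,\kappa_2$ which depend only on $p$,
\begin{equation}\label{W}
\begin{gathered}
\frac{E(\mu_k)}{E'(-\mu_k)}=\kappa_1(-1)^{k-1}(\mu_k-1),\\
W_k=\kappa_2(-1)^{k-1}p^{k^2}(\mu_k^2-1)(z+\mu_k)^n\prod_{l>M}\Big(1-\frac{\mu_k^2}{\mu_l^2}\Big).
\end{gathered}
\end{equation}

\paragraph{Step 2. Particles and holes.}
We use the particle--hole transformation of discrete ensembles, as in \cite{BO}. Let $S$ be obtained from $S_0$ by removing a set $\mathcal H$ and adding $\{N+a:a\in I\}$, with $|I|=|\mathcal H|$. The Cauchy determinant formula gives
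\[
\frac{T(S)}{T(S_0)}=\det\Big[\frac1{\mu_{N+a}-\mu_h}\Big]^2_{a\in I,\,h\in\mathcal H}\;
\frac{\prod_{a\in I}W_{N+a}E_N(-\mu_{N+a})^2}{\prod_{h\in\mathcal H}W_hE_N'(-\mu_h)^2}.
\]
Introduce the following functions of a variable $Q$:
\begin{gather*}
y_j=p^{-j}+Q^2p^j,\qquad r(y)=\prod_{j\ge1}\Big(1+\frac y{y_j}\Big),\qquad
r_s(y)=\prod_{j>s}\Big(1-\frac{y^2}{y_j^2}\Big),\\
\varphi(y)=\frac{r(-y)^2}{r_s(y)},\qquad
u_a=(-1)^{a-1}\frac{(y_a+2Qz)^n\,r_s(y_a)}{(y_a-2Q)\,r'(-y_a)^2}.
\end{gather*}
Here $r_\infty=1$, and $u_a=0$ for $a>s$. Put also $\omega_h=(-1)^{h-1}(\mu_h-1)(z+\mu_h)^{-n}$.

For $Q=p^N$ we have $y_j=2Q\mu_{N+j}$, and
\[
E(t)=E_N(t)\,r(2Qt),\qquad E(t)E(-t)=E_M(t)E_M(-t)\,r_s(2Qt).
\]
By (\ref{W}), the factor of a particle $a$ is then $(-1)^N(2Q)^{-n-1}u_a/\kappa_1$. The factor of a hole $h$ is $\kappa_1\omega_h\varphi(2Q\mu_h)$. With $X=(-1)^N(2Q)^{1-n}$ we get
\begin{equation}\label{ph}
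\frac{T(S)}{T(S_0)}=X^{|I|}\prod_{a\in I}u_a\prod_{h\in\mathcal H}\omega_h\varphi(2Q\mu_h)\;
\det\Big[\frac1{y_a-2Q\mu_h}\Big]^2 .
\end{equation}
Summing by the Cauchy--Binet formula gives $\Xi_N=\det(1+K)$, where for $a,b\ge1$
\begin{equation}\label{K}
K_{ab}=Xu_a\sum_{h=1}^N\omega_h\,g_{ab}(2Q\mu_h),\qquad g_{ab}(y)=\frac{\varphi(y)}{(y_a-y)(y_b-y)} .
\end{equation}
Here and below $\det(1+K)$ means the sum of all finite principal minors of $K$, the empty minor being $1$.

\paragraph{Step 3. Bounds for complex $Q$.}
Choose $0<\delta_0\le1/4$ such that $1-\delta_0^2>p^{1/4}$, and $2\delta_0|z|+\delta_0^2\le1/2$ on the compact set. For $|Q|\le\delta_0$,
\[
p^{-j+1/4}\le|y_j|\le p^{-j-1/4}.
\]
So $\varphi$ is holomorphic and bounded in $|y|\le p^{-1/2}$, and $|g_{ab}|\le Cp^{a+b}$ there. Their Taylor coefficients in $y$ satisfy
\[
\varphi_0=1,\qquad|\varphi_l|\le Cp^{l/2},\qquad|g_{ab,l}|\le Cp^{a+b+l/2}.
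\]

Next, $|r'(-y_a)|=|y_a|^{-1}\prod_{j\neq a}|1-y_a/y_j|$. A factor with $j>a$ is at least $1-p^{j-a-1/2}$. A factor with $j<a$ is at least $p^{j-a+1/2}(1-p^{a-j-1/2})$. Also $r_s(y_a)$ is bounded, and
\[
y_a-2Q=p^{-a}(1-Qp^a)^2,\qquad y_a+2Qz=p^{-a}(1+2zQp^a+Q^2p^{2a}).
\]
Therefore $u_a$ is holomorphic in $Q$, and $|u_a|\le C^ap^{a^2}$.

\paragraph{Step 4. Summation over the hole.}
For $\xi=p^h\le\delta_0$,
\[
\omega_h\mu_h^l=(-1)^{h-1}(2\xi)^{n-1-l}f_l(\xi),\qquad
f_l(\xi)=\frac{(1-\xi)^2(1+\xi^2)^l}{(1+2z\xi+\xi^2)^n}=\sum_{i\ge0}f_{li}\xi^i .
\]
Here $f_{l0}=1$ and $|f_{li}|\le Cp^{-l/4}\delta_0^{-i}$. Since $n$ stays away from $\mathcal E$, the numbers $|1+p^{j-n}|$, $j\in\mathbb Z$, have a positive lower bound. Hence for $|Q|\le\delta_0/2$ the function
\[
t_l(Q)=\sum_{i\ge0}\frac{f_{li}Q^i}{1+p^{l+1-n-i}}
\]
is holomorphic, and $|t_l(Q)|\le Cp^{-l/4}$. By construction, $t_l(\xi)+p^{l+1-n}t_l(\xi/p)=f_l(\xi)$.

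Fix $N_0$ with $p^{N_0}\le\delta_0/2$. The last identity shows that
\begin{equation}\label{eta}
\eta_l=\sum_{h=1}^N\omega_h\mu_h^l+(-1)^N(2p^N)^{n-1-l}\,t_l(p^N)
\end{equation}
is the same for all $N\ge N_0$. Taking $N=N_0$ gives $|\eta_l|\le CR^l$ for some $R$, and shows that $\eta_l$ is holomorphic in $n\notin\mathcal E$. For $\re n>l+1$, letting $N\to\infty$ gives $\eta_l=\sum_{h\ge1}\omega_h\mu_h^l$.

Thus $\eta_0$ is the continuation of $\zeta_n$. The unitriangular change of basis from $\mu^i$ to $(z+\mu)^i$ gives
\begin{equation}\label{etaD}
\det[\eta_{i+j}]_{i,j=0}^{m-1}=D_m(n,z),
\end{equation}
first for large $\re n$, and then for all $n\notin\mathcal E$ by continuation.

\paragraph{Step 5. Splitting of the kernel.}
Let $\delta=\min(p^{N_0},1/(4R))$ and $Q=p^N<\delta$. In (\ref{K}) we have $2Q\mu_h\le1+Q^2<p^{-1/2}$, so $g_{ab}$ can be replaced by its Taylor series. Using (\ref{eta}), we obtain the exact identity $K=A(Q)+XB(Q)$, where
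\[
A_{ab}=-u_a\sum_{l\ge0}g_{ab,l}\,t_l(Q),\qquad
B_{ab}=u_a\sum_{l\ge0}g_{ab,l}\,(2Q)^l\eta_l .
\]
These entries depend on $N$ only through $Q$. They are holomorphic in $|Q|\le\delta$ and bounded by $C|u_a|$.

Now treat $X$ and $Q$ as independent variables. By Hadamard's inequality, the moduli of the principal minors of $A+XB$ of order $k$ have sum at most $k^{k/2}C^k(1+|X|)^k/k!$. So $\det(1+A+XB)$ is entire in $X$ and holomorphic in $Q$, and its Taylor coefficients can be computed minor by minor. By Laplace expansion, its coefficient of $X^m$ is a sum of $m\times m$ minors of $B$, multiplied by signed minors of $A$. This coefficient vanishes for $m>s$.

Expanding the two denominators of $g_{ab}$ gives the absolutely convergent factorization
\[
B_{ab}=u_a\sum_{i,j\ge0}y_a^{-i-1}(2Q)^{i+j}\,\tilde\eta_{i+j}\,y_b^{-j-1},\qquad
\tilde\eta_k=\sum_{l\ge0}\varphi_l(2Q)^l\eta_{k+l}.
\]
Here $|\tilde\eta_k|\le CR^k$, and $\tilde\eta_k=\eta_k$ at $Q=0$. Apply the Cauchy--Binet formula to an $m\times m$ minor of $B$. The indices $i$ must be distinct, and so must the indices $j$. The lowest power of $Q$ is therefore $Q^{m(m-1)}$, and it arises only when both index sets equal $\{0,\dots,m-1\}$. By (\ref{etaD}), the minor equals
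\[
(2Q)^{m(m-1)}\big[D_m\cdot(\text{the same minor of }B^{(m)})+O(Q)\big],\qquad
B^{(m)}_{ab}=u_a^0\sum_{i=0}^{m-1}p^{(a+b)(i+1)},
\]
where $u_a^0=u_a|_{Q=0}$. Consequently
\[
\det(1+A+XB)=\sum_{m=0}^sX^m(2Q)^{m(m-1)}F_m(n,z;Q)
\]
with $F_m$ holomorphic in $Q$, and
\begin{equation}\label{chat}
F_m(n,z;0)=\hat c_mD_m,\qquad \hat c_m=[X^m]\det\big(1+A(0)+XB^{(m)}\big).
\end{equation}

Setting $Q=p^N$ and $X=(-1)^N(2Q)^{1-n}$ gives (\ref{main}). Cauchy's estimate on $|X|=1$ gives $|(2Q)^{m(m-1)}F_m|\le C$. The maximum principle on $|Q|\le\delta$ then gives the bound in (\ref{lead}). It remains to show that $\hat c_m=c_m$.

\section*{Appendix B. Evaluation of the constant}

The number $\hat c_m$ does not depend on $z$, and it is holomorphic in $n\notin\mathcal E$. So we may take $z=0$ and $n$ real and negative. At $Q=0$ we have $y_a=p^{-a}$ and $t_l(0)=\sum_{j\ge0}(-1)^jp^{j(l+1-n)}$. Hence
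\[
A_{ab}(0)=u_a^0\sum_{j\ge0}\frac{e_j}{(p^{-a}-p^j)(p^{-b}-p^j)},\qquad
e_j=(-1)^{j+1}p^{j(1-n)}\varphi(p^j)\big|_{Q=0}.
\]
By the Cauchy--Binet formula, $\hat c_m=\sum c(I,J)$. The sum runs over finite sets $I\subset\{1,2,\dots\}$ and $J\subset\{0,1,\dots\}$ with $|I|=|J|+m$, and
\[
c(I,J)=\prod_{a\in I}u_a^0\prod_{j\in J}e_j\;
\det\Big[\,p^{a(i+1)}\ \Big|\ \frac1{p^{-a}-p^j}\Big]^2_{a\in I;\ 0\le i<m,\ j\in J}.
\]
It converges absolutely, because the Hadamard bound still applies when $u_a^0$ and $e_j$ are replaced by their moduli.

\paragraph{The first term.}
Let $c_*=c(\{1,\dots,m\},\emptyset)$. Directly from the definitions,
\[
u_a^0=\frac{(-1)^{a-1}p^{a^2-2a-an}(q^{s+1-a};q)_\infty}{(p;p)_{a-1}^2(p;p)_\infty^2},\qquad
\det[p^{a(i+1)}]^2=\prod_{a=1}^mp^{2a+2a(m-a)}(p;p)_{a-1}^2 .
\]
Since $\sum_{a=1}^ma(2m-n-a)=m(m+1)(4m-1-3n)/6$, the number $c_*$ equals (\ref{c}) without its last product. It is nonzero for $m\le s$.

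\paragraph{The other terms.}
Fix $(I,J)$ and take $N$ large. Let $S$ have the particles $N+I$ and the holes $\{1,\dots,m\}\cup(N-J)$. Its elements are
\[
k_i=N+m+1-i+\lambda_i,\qquad 1\le i\le N,
\]
for a partition $\lambda$ which does not depend on $N$. This is the usual bijection between the pairs $(I,J)$ and partitions. Write $S=S_\lambda$. The first term corresponds to $\lambda=\emptyset$.

Let $N\to\infty$ in (\ref{ph}). For $h=N-j$ we have $2Q\mu_h\to p^j$ and $X\omega_h\varphi(2Q\mu_h)\to e_j$. The points $2Q\mu_h$ with $h\le m$ tend to $0$. After their Vandermonde determinant is extracted, their columns tend to the columns $p^{a(i+1)}$. Thus $T(S_\lambda)/T(S_0)$ equals $c(I,J)+o(1)$ times a nonzero factor which is independent of $\lambda$. It follows that
\[
\frac{c(I,J)}{c_*}=\lim_{N\to\infty}\frac{T(S_\lambda)}{T(S_\emptyset)} .
\]

We compute this limit from (\ref{res}). We have $\mu_k-\mu_l=\frac12p^{-k}(1-p^{k-l})(1-p^{k+l})$. The hook formula \cite[I.3, Examples 1, 2]{Mac} states that
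\[
\prod_{1\le i<j}\frac{1-p^{\lambda_i-\lambda_j+j-i}}{1-p^{j-i}}=\frac1{H_\lambda},\qquad
H_\lambda=\prod_{b\in\lambda}\big(1-p^{\mathrm{hook}(b)}\big).
\]
So the ratio of the Vandermonde determinants is $p^{-\sum_i(N-i)\lambda_i}H_\lambda^{-1}(1+o(1))$. By (\ref{W}), the ratio of the products of the $W_k$ is
\[
(-1)^{|\lambda|}\,p^{\sum_i[2(N+m+1-i)\lambda_i+\lambda_i^2]-(n+2)|\lambda|}\prod_{(i,j)\in\lambda}(1-q^{s-m+i-j})\;(1+o(1)).
\]
Put $x=p^{2m+1-n}$ and $\theta=p^{s-m}$. Multiplying the square of the first ratio by the second, we find
\[
\frac{c(I,J)}{c_*}=(-x)^{|\lambda|}s^+_\lambda s^-_\lambda,\qquad
s_\lambda^\pm=\frac{p^{\sum_i\lambda_i(\lambda_i-1)/2}}{H_\lambda}\prod_{(i,j)\in\lambda}(1\mp\theta p^{i-j}).
\]

By \cite[I.3, Example 3]{Mac}, $s_\lambda^\pm$ is the Schur function of the conjugate partition $\lambda'$, evaluated at the power sums $(1-(\pm\theta)^k)/(1-p^k)$. The Cauchy identity \cite[I.4]{Mac} gives
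\[
\frac{\hat c_m}{c_*}=\exp\sum_{k\ge1}\frac{(-x)^k(1-\theta^k)(1-(-\theta)^k)}{k(1-p^k)^2}
=\prod_{j=0}^{s-m-1}\frac{(x\theta p^j;p)_\infty}{(-xp^j;p)_\infty}.
\]
In the last step we used $(1-\theta^k)/(1-p^k)=\sum_{0\le j<s-m}p^{jk}$ and $\ln(y;p)_\infty=-\sum_ky^k/[k(1-p^k)]$. The result is the last product in (\ref{c}). This completes the proof of Theorem \ref{T1}.

\section*{Appendix C. Derivation of the Toda chain}

For every $n$ and $N$, dominated convergence gives $z^{-nN}\tau_{n,N}\to\tau_{0,N}\neq0$ as $z\to+\infty$. So no $\tau_{n,N}$ vanishes identically, and we may work at points where all those involved are nonzero.

Let $\sigma_{n,N}$ be the determinant $\tau_{n,N}$ with its first row $\mathcal M_{n+j}$ replaced by $\mathcal M_{n-1+j}$, and let $\sigma_{n,0}=0$. In the Andr\'eief integral this replacement inserts the factor $\sum_j(z+ix_j)^{-1}$. The Vandermonde determinant of the points $z+ix_j$ does not depend on $z$. Therefore
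\begin{equation}\label{der}
G_{n,N}=\sigma_{n,N}/\tau_{n,N},\qquad \tau_{n,N}'=n\,\sigma_{n,N}.
\end{equation}

As in \cite{SV,Sed}, we use the Sylvester (Desnanot--Jacobi) identity
\[
\det Y\cdot Y^{ii'}_{jj'}=Y^i_jY^{i'}_{j'}-Y^i_{j'}Y^{i'}_j,\qquad i<i',\ j<j',
\]
where the indices mark the rows and columns deleted from $Y$ in each minor. Take $Y=[\mathcal M_{n-1+i+j}]_{i,j=0}^N$. The rows $0,N$ and columns $0,N$ give (\ref{J1}). The rows $0,1$ and columns $0,N$ give
\begin{equation}\label{J2}
\sigma_{n,N}\tau_{n+1,N}-\tau_{n,N}\sigma_{n+1,N}=\tau_{n-1,N+1}\tau_{n+2,N-1}.
\end{equation}
Now add to $Y$ the row $i=-1$ and a last column $(0,\dots,0,1)^T$. The first two rows, with the first and last columns, give
\begin{equation}\label{J3}
\sigma_{n-1,N+1}\tau_{n,N}-\tau_{n-1,N+1}\sigma_{n,N}=\tau_{n-2,N+1}\tau_{n+1,N}.
\end{equation}
This also holds for $N=0$, where both sides equal $\mathcal M_{n-2}$. Identities of this type are classical; compare \cite[Lemma 4.3]{CHM}.

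By (\ref{J1}) and (\ref{J2}),
\begin{equation}\label{ag}
\alpha_n=\frac{\tau_{n-1,N+1}\tau_{n+2,N-1}}{\tau_{n,N}\tau_{n+1,N}},\qquad
\gamma_n=\frac{\tau_{n+1,N}\tau_{n-1,N}}{\tau_{n+1,N-1}\tau_{n-1,N+1}} .
\end{equation}
So (\ref{J3}), taken at $(n,N)$ and at $(n+2,N-1)$, reads
\[
G_{n-1,N+1}=G_{n,N}+\gamma_n\alpha_{n-1},\qquad
G_{n+2,N-1}=G_{n+1,N}-\gamma_{n+1}\alpha_{n+1}.
\]
By (\ref{der}) and (\ref{ag}),
\[
\alpha_n'/\alpha_n=(n-1)G_{n-1,N+1}+(n+2)G_{n+2,N-1}-nG_{n,N}-(n+1)G_{n+1,N}.
\]
Substituting the two preceding relations gives (\ref{TA}). Similarly, (\ref{der}) gives $v_n'/v_n=(n-1)\alpha_{n-1}-(n+1)\alpha_n$. Since $\gamma_n'=\gamma_n(1-\gamma_n)v_n'/v_n$, this is (\ref{TB}).

For the linear problem, define
\begin{equation}\label{chi}
\chi_n(\xi)=\frac1{\tau_{n,N}}\det\begin{bmatrix}\xi^j\\ \mathcal M_{n-1+i+j}\end{bmatrix}_{0\le i<N,\ 0\le j\le N}.
\end{equation}
Then $\chi_n=1-G_n\xi+\cdots$, and its coefficient of $\xi^N$ is $(-1)^N\tau_{n-1,N}/\tau_{n,N}$. Let $\mathcal L$ be the linear functional with $\mathcal L[\xi^\nu]=\mathcal M_\nu$. From (\ref{chi}),
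\begin{equation}\label{orth}
\mathcal L[\xi^{n-1+j}\chi_n]=0\quad(0\le j<N),\qquad
\mathcal L[\xi^{n-2}\chi_n]=\tau_{n-2,N+1}/\tau_{n,N}.
\end{equation}

Let $\mathcal V$ be the space of polynomials $f$ of degree at most $N$ with $\mathcal L[\xi^{n+j}f]=0$ for $0\le j\le N-2$. Since $\tau_{n+2,N-1}\ne0$, an element of $\mathcal V$ is determined by its coefficients of $1$ and $\xi$. In the bracket of (\ref{LA}) the coefficient of $\xi^N$ cancels, by the definition of $\gamma_{n+1}$. So by (\ref{orth}) both sides of (\ref{LA}) lie in $\mathcal V$. Both equal $\alpha_n\xi+O(\xi^2)$, which proves (\ref{LA}).

Finally, differentiate the orthogonality relations in $z$, using $\mathcal M_\nu'=\nu\mathcal M_{\nu-1}$:
\[
\mathcal L[\xi^{n-1+j}(\partial_z+\partial_\xi)\chi_n]=-(n-1+j)\,\mathcal L[\xi^{n-2+j}\chi_n],\qquad 0\le j<N .
\]
The cases $j\ge1$ show that the left side of (\ref{LB}) lies in $\mathcal V$. It vanishes at $\xi=0$, so it equals $c\,(\chi_n-\chi_{n+1})$ for some $c$. The case $j=0$, with (\ref{orth}) and (\ref{ag}), gives
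\[
c=(n-1)\frac{\tau_{n-2,N+1}\tau_{n+1,N}}{\tau_{n,N}\tau_{n-1,N+1}}=(n-1)\gamma_n\alpha_{n-1}.
\]
This proves (\ref{LB}) and completes the proof of Theorem \ref{T2}.

\end{document}
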